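# DENSITY OF UNDERMONOTONE BIFUNCTIONS: A SHARP SMOOTHNESS THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal methods for equilibrium and quasi-equilibrium problems commonly require an undermonotone bifunction. We ask whether this can always be arranged by a small perturbation. Let $E$ be a uniformly convex Banach space whose norm is smooth of power type $p$, and which has an equivalent norm that is convex of power type $q$. We consider bifunctions that vanish on the diagonal, are convex in the second variable and are uniformly continuous on bounded sets. If $p+1/q\ge 2$, the undermonotone ones are dense for uniform convergence on bounded sets. If $p+1/q<2$, this fails for a suitable renorming of $\ell_q$. Among finite-dimensional spaces the threshold is exactly $p=3/2$. For the usual norm of $L_s$, $1<s<\infty$, density always holds, and we find the optimal order of approximation for Hölder operators.

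## 1. INTRODUCTION

Consider a uniformly convex and uniformly smooth real Banach space $E$ with duality mapping $J$. Let $K$ assign to each point of a closed convex set $\Omega\subset E$ a nonempty closed convex subset of $\Omega$. For a bifunction $f:E\times E\to\mathbb R$, a solution of the quasi-equilibrium problem QEP$(f,K)$ is a point $x^*\in K(x^*)$ at which $f(x^*,\cdot)$ is nonnegative on $K(x^*)$.

Proximal methods treat this problem through a sequence of regularized subproblems. To make these uniquely solvable, one assumes that $f$ is *undermonotone*: for some $\theta\ge0$,
$$f(x,y)+f(y,x)\le\theta\,\langle x-y,Jx-Jy\rangle,\qquad x,y\in E. \tag{1.1}$$
This hypothesis was used for equilibrium problems by Iusem and Sosa [9] and by Iusem and Nasri [8]. In the weak convergence theorem of Mohammadi and Zamani Eskandani [13] for QEP$(f,K)$, it is the only monotonicity assumption besides the existence of a Minty-type point, and $\theta$ may be arbitrarily large.

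It is therefore natural to ask how much (1.1) excludes. On $\ell_4$ it can fail for $f(x,y)=\langle y-x,Fx\rangle$ with $F$ linear of rank one (Example 1). Our question, which we have not found in the literature, is the following.

*Can (1.1) always be achieved by a perturbation of $f$ that is arbitrarily small on a given bounded set?*

For operators on a Hilbert space the answer is classical. Uniformly continuous operators can be approximated by Lipschitz ones [4, Chapter 2], and Lipschitz operators satisfy (1.1). By the extension theorems of Ball [2] and of Naor, Peres, Schramm and Sheffield [14], the first step remains valid under smoothness of power type 2. The second step is valid under convexity of power type 2. Together these two conditions force $E$ to be isomorphic to a Hilbert space.

The closest results beyond that case concern functions. Cepedello Boiso [7] approximated Lipschitz functions on superreflexive spaces by differences of convex functions. Kalton, Konyagin and Veselý [11] characterized the quadratic forms that are such differences. Our problem amounts to approximating operators, which need not be gradients, and the monotone correction must be a multiple of the given $J$.

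We show that the answer is governed by the inequality
$$p+\frac1q\ge2. \tag{1.2}$$
Here $p$ is a power type of smoothness of the *given* norm, and $q$ is a power type of convexity of *some equivalent* norm. For the bifunctions described in the abstract, the answer is positive under (1.2), including the case of equality. For every pair $1<p\le2\le q<\infty$ violating (1.2) there is a counterexample, and for every $p<3/2$ there is a finite-dimensional one. Thus (1.2) is the exact condition on the exponents. An individual space may do better: a second argument gives a positive answer in all closed subspaces of $L_s$, $1<s<\infty$.

Section 2 collects the facts that we quote. Section 3 reduces the question to operators, and then by duality to finite reversible Markov chains. Section 4 contains the density theorems and Section 5 the counterexamples.

## 2. PRELIMINARIES

Throughout, $E$ is a uniformly convex and uniformly smooth real Banach space, and $B_R$ is its closed ball of radius $R$ about $0$. The pairing of $x\in E$ and $v\in E^*$ is written $\langle x,v\rangle$, and $p'$ is the exponent conjugate to $p$. The letters $c,C$ denote positive constants which may change from line to line. With $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$, we put
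$$\psi(x,y)=\tfrac12\big(\phi(x,y)+\phi(y,x)\big)=\langle x-y,Jx-Jy\rangle .$$
The map $J$ is a bijection, its inverse is the duality mapping of $E^*$, and both are uniformly continuous on bounded sets.

**Proposition 1** ([17]). *Let $R,\delta>0$ and $p>1$. On the set of $x,y\in B_R$ with $\|x-y\|\ge\delta$, both $\psi(x,y)$ and $\frac12(\|x\|^p+\|y\|^p)-\|\frac{x+y}2\|^p$ have positive lower bounds. The second assertion needs only uniform convexity.*

**Definition 1.** Let $1<p\le2\le q<\infty$. A norm is *$q$-convex* if, for some $c>0$ and all $x,y$,
$$\Big\|\frac{x+y}2\Big\|^q+c\|x-y\|^q\le\frac{\|x\|^q+\|y\|^q}2. \tag{2.1}$$
It is *$p$-smooth* if, for some $C$ and all $x,y$,
$$\frac{\|x+y\|^p+\|x-y\|^p}2\le\|x\|^p+C\|y\|^p. \tag{2.2}$$

These conditions are equivalent to the moduli of convexity and smoothness having power types $q$ and $p$. They persist when $q$ is increased or $p$ is decreased. A norm is $p$-smooth exactly when its dual norm is $p'$-convex. The norm of $L_s$ is $\max\{2,s\}$-convex and $\min\{2,s\}$-smooth. For all this see [3].

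**Proposition 2.** *If the norm of $E$ is $q$-convex, then $\|x-y\|^q\le C\psi(x,y)$ on $B_R$. If it is $p$-smooth, then $\|Jx-Jy\|^{p'}\le C\psi(x,y)$ on $B_R$.*

*Proof.* Write $x=a\hat x$ and $y=b\hat y$, with unit vectors $\hat x,\hat y$ and $R\ge a\ge b\ge 0$. Then
$$\psi(x,y)=(a-b)^2+ab\,\psi(\hat x,\hat y). \tag{2.3}$$
Since $\|x-y\|\le a-b+b\|\hat x-\hat y\|$ and $q\ge2$, we also have
$$\|x-y\|^q\le C\big((a-b)^2+ab\,\|\hat x-\hat y\|^q\big). \tag{2.4}$$
Finally, $\psi(\hat x,\hat y)\ge4-2\|\hat x+\hat y\|\ge c\|\hat x-\hat y\|^q$. This proves the first assertion. The second is the first one applied to $E^*$. ∎

**Proposition 3** ([16]). *Let $A:E\to2^{E^*}$ be maximal monotone and $\mu>0$. For each $x\in E$ there is a unique $u\in E$ with $\mu^{-1}Ju\in A(x-u)$.*

A stochastic matrix $Q$ on a finite set $V$ is *reversible* for a probability vector $\pi$ if $\pi_iQ_{ij}=\pi_jQ_{ji}$. The next result is the Markov type inequality.

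**Proposition 4** ([14, Theorem 2.3]). *Let the Banach space $Z$ have an equivalent $r$-smooth norm. There is $C$ such that, for all such $V,\pi,Q$, all $v:V\to Z$ and all integers $\ell\ge0$,*
$$\sum_{i,j}\pi_i(Q^\ell)_{ij}\|v_i-v_j\|^r\le C\ell\sum_{i,j}\pi_iQ_{ij}\|v_i-v_j\|^r .$$

We label the conditions on a bifunction $f:E\times E\to\mathbb R$ as in [13].

- **B1:** $f$ vanishes on the diagonal.
- **B2:** $f$ is jointly continuous.
- **B3:** $f$ is convex in its second variable.
- **B4:** (1.1) holds for some $\theta\ge0$.

Let $\mathcal F$ be the class of bifunctions that satisfy B1 and B3 and are uniformly continuous on bounded sets. They satisfy B2 and are bounded on bounded sets.

**Definition 2.** The space $E$ has the *density property* if, for all $f\in\mathcal F$ and $R,\varepsilon>0$, there is $g\in\mathcal F$ satisfying B4 with $|f-g|\le\varepsilon$ on $B_R\times B_R$.

For a bounded operator $F:B_R\to E^*$, not necessarily linear, we put
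$$e_\theta(F)=\inf\Big\{\sup_{x\in B_R}\|Fx-Gx\|\ :\ G:B_R\to E^*,\ \ G+\theta J\text{ is monotone}\Big\}.$$
No continuity is required of $G$. This quantity is nonincreasing in $\theta$, and we write $e_\infty(F)$ for its limit as $\theta\to\infty$.

## 3. REDUCTION TO OPERATORS AND A DUALITY FORMULA

**Proposition 5.** *The space $E$ has the density property if and only if $e_\infty(F)=0$ for every $R>0$ and every uniformly continuous $F:B_R\to E^*$.*

*Proof.* Assume the density property. Extend $F$ to $E$ by the radial retraction onto $B_R$, and let $f(x,y)=\langle y-x,Fx\rangle$. Let $g$ be any bifunction satisfying B1–B4 with $|f-g|\le\varepsilon$ on $B_{R+1}\times B_{R+1}$. For $x\in B_R$, choose a subgradient $Gx$ of $g(x,\cdot)$ at $x$. Then $\langle y-x,Gx-Fx\rangle\le\varepsilon$ whenever $\|y-x\|\le1$, so $\|Gx-Fx\|\le\varepsilon$. Also
$$-\langle x-y,Gx-Gy\rangle\le g(x,y)+g(y,x)\le\theta\psi(x,y).$$
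Hence $e_\theta(F)\le\varepsilon$.

For the converse, fix $f\in\mathcal F$ and $R,\varepsilon>0$, and put $S=R+2$.

*Step 1: an approximate subgradient.* By convexity and boundedness on bounded sets, the functions $f(x,\cdot)$, $x\in B_S$, have a common Lipschitz constant $M>0$ on $B_S$. Put
$$h(x,y)=\inf_{z\in B_S}\big(f(x,z)+M\|y-z\|\big),\qquad x\in B_S,\ y\in E.$$
Then $h$ is uniformly continuous and agrees with $f$ on $B_S\times B_S$. It is convex and $M$-Lipschitz in $y$. The convex function
$$\Psi_x(v)=\sup_{y\in B_S}\big(\langle y-x,v\rangle-f(x,y)\big)$$
is nonnegative. It vanishes at any subgradient of $h(x,\cdot)$ at $x$, and such a subgradient has norm at most $M$. So the minimizer $Fx$ of $\Psi_x+\varepsilon M^{-2}\|\cdot\|^2$ satisfies
$$\|Fx\|\le M,\qquad \langle y-x,Fx\rangle\le f(x,y)+\varepsilon\qquad(x,y\in B_S). \tag{3.1}$$
Given $\delta>0$, we have $|\Psi_x-\Psi_{x'}|\le\delta$ on the ball of radius $M$ as soon as $\|x-x'\|$ is small enough. Comparing each of the two minimizers with their midpoint then gives
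$$\frac{\|Fx\|^2+\|Fx'\|^2}2-\Big\|\frac{Fx+Fx'}2\Big\|^2\le\frac{M^2\delta}\varepsilon .$$
By Proposition 1 in $E^*$, the operator $F$ is uniformly continuous on $B_S$.

*Step 2: a continuous approximant on all of $E$.* By hypothesis there are $\theta$ and a monotone $A_0:B_S\to E^*$ within $\varepsilon$ of $T=F+\theta J$. Let $A$ be a maximal monotone extension of $A_0$. Suppose that $\|z\|<S$, $v\in Az$ and $\|e\|=1$. Then $\langle e,A_0(z+te)-v\rangle\ge0$ for small $t>0$. Letting $t\to0$ gives $\langle e,Tz-v\rangle\ge-\varepsilon$. Thus
$$\|v-Tz\|\le\varepsilon\qquad(\|z\|<S,\ v\in Az). \tag{3.2}$$
Let $u=u(x)$ be given by Proposition 3, and put $A_\mu x=\mu^{-1}Ju$. With $u'=u(x')$, monotonicity of $A$ yields
$$(\|u\|-\|u'\|)^2\le\psi(u,u')\le\langle x-x',Ju-Ju'\rangle\le\|x-x'\|(\|u\|+\|u'\|).$$
Hence $A_\mu$ is monotone and $u(\cdot)$ is bounded on bounded sets. By Proposition 1, $u(\cdot)$ and $A_\mu$ are uniformly continuous on bounded sets.

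For $x\in B_S$, monotonicity also gives $\langle u,A_0x-\mu^{-1}Ju\rangle\ge0$, so $\|u\|\le\mu(M+\varepsilon+\theta S)$. For small $\mu$, it follows from (3.2) that the operator $G=A_\mu-\theta J$ satisfies $\|Gx-Fx\|\le2\varepsilon$ on $B_{R+1}$.

*Step 3: the bifunction.* Let $\chi(x)=\min\{1,(R+1-\|x\|)_+\}$ and define
$$g(x,y)=\langle y-x,Gx\rangle+\rho(x,y),\qquad \rho(x,y)=\chi(x)\big(h(x,y)-\langle y-x,Gx\rangle-\varepsilon\big)_+ ,$$
where $\rho(x,y)=0$ for $x\notin B_{R+1}$. Then $g\in\mathcal F$. On $B_R\times B_R$ we have $g(x,y)=\max\{\langle y-x,Gx\rangle,f(x,y)-\varepsilon\}$. So (3.1) gives $|g-f|\le(1+4R)\varepsilon$ there.

It remains to check B4. With $M'=2M+2\varepsilon$ we have $\rho(x,y)\le(M'\|x-y\|-\varepsilon)_+$. Thus $\rho(x,y)=0$ unless $x\in B_{R+1}$ and $\|x-y\|>\delta:=\varepsilon/M'$. In that case, let $z$ be the point of the segment $[x,y]$ at distance $\delta$ from $x$. Monotonicity of $J$ and Proposition 1 give
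$$\psi(x,y)\ge\delta^{-1}\|x-y\|\,\psi(x,z)\ge c\|x-y\|.$$
So $\rho\le\theta'\psi$ on $E\times E$ for some $\theta'$, and $g$ satisfies B4 with constant $\theta+2\theta'$. ∎

**Definition 3.** Take a finite set $V$, a strictly positive probability vector $\pi$ on $V$, symmetric weights $w_{ij}\ge0$, and a map $X:V\to B_R$. Put
$$(Lu)_i=\pi_i^{-1}\sum_jw_{ij}(u_i-u_j),\qquad d=LX.$$
We call these data a *network in $B_R$* if $\|d_i\|\le1$ for all $i$.

For $u:V\to E$ and $v:V\to E^*$ we write $[u,v]=\sum_i\pi_i\langle u_i,v_i\rangle$ and $\|u\|_s=(\sum_i\pi_i\|u_i\|^s)^{1/s}$. For an operator $T$, the composition $T\circ X$ is written $TX$. Symmetry of the weights gives
$$[d,TX]=\frac12\sum_{i,j}w_{ij}\langle X_i-X_j,TX_i-TX_j\rangle. \tag{3.3}$$

The duality between monotone fields on a finite set and nonnegative weights is known from the theory of cable webs [6]. Passing by duality to reversible Markov chains is Ball's approach to Lipschitz extension [2]. We need the following form of these ideas.

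**Lemma 1.** *For every bounded $F:B_R\to E^*$ and every $\theta\ge0$,*
$$e_\theta(F)=\sup\big(-[d,FX]-\theta[d,JX]\big),$$
*where the supremum is taken over all networks in $B_R$.*

*Proof.* Denote the supremum by $\varepsilon$. It is finite and nonnegative. If $G+\theta J$ is monotone, then $[d,GX]+\theta[d,JX]\ge0$ by (3.3). Since $\|d_i\|\le1$, this gives $\varepsilon\le e_\theta(F)$.

Put $T=F+\theta J$. For the reverse inequality we need a monotone selection from the closed balls of radius $\varepsilon$ about the points $Tx$. These balls are weakly compact, so by Tychonoff's theorem it suffices to treat finitely many points $X_1,\dots,X_n$.

Suppose that no selection exists for these points. Then the compact convex set
$$\big\{(\langle X_i-X_j,v_i-v_j\rangle)_{i<j}\ :\ \|v_i-TX_i\|\le\varepsilon\big\}$$
misses the nonnegative orthant. Strict separation gives symmetric weights $w_{ij}\ge0$ such that the vectors $\nu_i=\sum_jw_{ij}(X_i-X_j)$ satisfy
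$$\sum_i\langle\nu_i,TX_i\rangle+\varepsilon\sum_i\|\nu_i\|<0 .$$
This inequality persists if each $\|\nu_i\|$ is replaced by a slightly larger number $\pi_i$. Dividing $w$ and $\pi$ by $\sum_i\pi_i$, we get a network with $-[d,TX]>\varepsilon$. This is a contradiction. ∎

Given a network and $\tau>0$, let $P=P_\tau=(I+\tau L)^{-1}$. For large $\lambda$ the matrix $I-L/\lambda$ is stochastic and reversible for $\pi$, and the Neumann series writes $P$ as a convex combination of its powers. So $P$ is stochastic and reversible too. In particular, it is symmetric for $[\cdot,\cdot]$ and contracts each norm $\|\cdot\|_s$.

For a function $\Theta$ of two points, put
$$\mathbb E_k\,\Theta(x,y)=\sum_{i,j}\pi_i(P^k)_{ij}\,\Theta(X_i,X_j).$$
Reversibility and Jensen's inequality give
$$[(I-P^k)X,TX]=\tfrac12\mathbb E_k\langle x-y,Tx-Ty\rangle,\qquad \|(I-P^k)TX\|_s^s\le\mathbb E_k\|Tx-Ty\|^s. \tag{3.4}$$
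Since $(I-P)X=\tau Pd$, we have $(I-P^k)X=\tau\sum_{j=1}^kP^jd$. Hence, for every $v:V\to E^*$,
$$k\tau\,[d,v]=[(I-P^k)X,v]+\tau\sum_{j=1}^k[d,(I-P^j)v]. \tag{3.5}$$

## 4. DENSITY

**Theorem 1.** *Suppose that the norm of $E$ is uniformly convex and $p$-smooth, and that $E$ has an equivalent $q$-convex norm. If $p+1/q\ge2$, then $E$ has the density property.*

*Proof.* Decreasing $p$, we may assume that $p=2-1/q$. With $r=q'$ we then have
$$1<p=1+\frac1r<2,\qquad p'=r+1=pr .$$
Suppose that the density property fails. By Proposition 5, there is a uniformly continuous $F:B_R\to E^*$ with $e_\infty(F)>\varepsilon>0$. Apply Lemma 1 with $\theta=1,2,\dots$. Since $F$ is bounded and $[d,JX]\ge0$, we obtain a sequence of networks along which
$$|[d,FX]|>\varepsilon,\qquad[d,JX]\to0. \tag{4.1}$$
Let $\operatorname{Lim}$ denote the limit over this sequence along a fixed free ultrafilter. For $0<\tau<1$ and $k\ge0$, put
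$$a_k(\tau)=\operatorname{Lim}\,[(I-P_\tau^k)X,JX],\qquad m_k(\tau)=\operatorname{Lim}\big(\mathbb E_k\|Jx-Jy\|^r\big)^{1/r}.$$
All constants below are independent of $k$ and $\tau$. By (3.4), Proposition 2 and $r\le p'$,
$$m_k\le Ca_k^{1/p'}. \tag{4.2}$$
We show that, for small $\tau$, the sequence $\tau^{-p}a_k$ is comparable to $k^p$ and yet is nearly a quadratic polynomial in $k$.

*Step 1: upper bound.* Take $v=JX$ in (3.5). By (4.1) and (3.4), $a_k\le\tau\sum_{j\le k}m_j$. So $\bar a=\max_{j\le k}a_j$ satisfies $\bar a\le Ck\tau\,\bar a^{1/p'}$. Therefore
$$a_k\le C(k\tau)^p,\qquad m_k\le C(k\tau)^{1/r}. \tag{4.3}$$

*Step 2: lower bound.* Let $N=\lceil1/\tau\rceil$, so that $1\le N\tau\le2$. Take $v=FX$ and $k=N$ in (3.5), and move $I-P^N$ onto $FX$. This gives
$$\varepsilon\le(R+1)\max_{j\le N}\mathbb E_j\|Fx-Fy\|.$$
The map $F\circ J^{-1}$ is bounded and uniformly continuous on the dual ball of radius $R$. Hence
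$$\|Fx-Fy\|\le\frac\varepsilon{2(R+1)}+C\|Jx-Jy\|\qquad(x,y\in B_R).$$
It follows that $m_j\ge c$ for some $j\le N$.

Given $k\ge1$, write $j=\ell k+i$ with $0\le i<k$. Then $\ell\le2/(k\tau)$. The space $E^*$ has an equivalent $r$-smooth norm, so Proposition 4 applies with $Q=P^k$. Together with Minkowski's inequality and (4.3), it yields
$$c\le m_j\le m_{\ell k}+m_i\le C(k\tau)^{-1/r}m_k+C(k\tau)^{1/r}.$$
Thus there is $t_0>0$ such that $m_k\ge c(k\tau)^{1/r}$ whenever $k\tau\le t_0$. By (4.2),
$$a_k\ge c(k\tau)^p\qquad(k\tau\le t_0). \tag{4.4}$$

*Step 3.* We claim that
$$\sigma(\tau):=\operatorname{Lim}\|(P_\tau-P_\tau^2)d\|_q\to0\qquad(\tau\to0). \tag{4.5}$$
Let $|\cdot|_q$ be defined like $\|\cdot\|_q$, using the equivalent $q$-convex norm of $E$. It satisfies (2.1) with a constant independent of the network, and every $P_t$ contracts it. For $\tau<t$ we have the resolvent identities
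$$P_t=\Big(\frac\tau tI+\Big(1-\frac\tau t\Big)P_t\Big)P_\tau,\qquad P_t(I-P_\tau)=\frac\tau tP_\tau(I-P_t).$$
By the first identity, the bounded function $\beta(\tau)=\operatorname{Lim}|P_\tau d|_q$ is nonincreasing. So it has a limit as $\tau\to0$.

Put $u=P_\tau d$ and $u'=P_\tau^2d$. Then $|u'|_q\le|u|_q$, and the second identity gives
$$\Big|\frac{u+u'}2\Big|_q\ge\Big|P_t\frac{u+u'}2\Big|_q\ge|P_td|_q-\frac{3\tau}t|d|_q .$$
Taking $t=\sqrt\tau$ and using (2.1), we obtain
$$c\,\sigma(\tau)^q\le\beta(\tau)^q-\big(\beta(\sqrt\tau)-C\sqrt\tau\big)_+^q .$$
The right side tends to $0$, which proves (4.5).

*Step 4: third differences.* Since $(I-P)X=\tau Pd$, we have
$$\begin{aligned}a_{k+3}-3a_{k+2}+3a_{k+1}-a_k&=\operatorname{Lim}\,[P^k(I-P)^3X,JX]\\&=\tau\operatorname{Lim}\,[P^k(P-P^2)d,(I-P)JX].\end{aligned}$$
By Hölder's inequality and (4.3), the absolute value of this expression is at most $\tau\sigma(\tau)m_1\le C\sigma(\tau)\tau^p$.

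Choose a sequence $\tau\to0$ along which $b_k=\lim\tau^{-p}a_k(\tau)$ exists for every $k$. By (4.5), the third differences of $(b_k)$ vanish. So $b_k$ is a polynomial in $k$ of degree at most two. But (4.3) and (4.4) give $ck^p\le b_k\le Ck^p$ for all $k\ge1$. This is impossible, because $1<p<2$. ∎

**Corollary 1.** *A uniformly convex space has the density property in each of the following cases:*

*i) its norm is $2$-smooth;*

*ii) its norm is $3/2$-smooth and the space is isomorphic to a Hilbert space, for instance finite-dimensional.*

*Proof.* In case i), some equivalent norm is $q$-convex with $q<\infty$, by Pisier's theorem [15]. In case ii), take $q=2$. ∎

Theorem 1 covers $L_s$ for $s\ge3/2$. The next criterion covers every $s>1$ and is quantitative. We write $\omega(t)=\sup\{\|Fx-Fy\|:\|x-y\|\le t\}$.

**Theorem 2.** *Suppose that there are $q\ge2$, $c_0>0$ and a map $\Phi$ from $B_R$ into a Hilbert space such that*
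$$c_0\|x-y\|^q\le\|\Phi x-\Phi y\|^2\le\psi(x,y),\qquad x,y\in B_R. \tag{4.6}$$
*Then, for every uniformly continuous $F:B_R\to E^*$ and every $\tau>0$,*
$$e_\theta(F)\le4\omega(\tau)\qquad\text{whenever}\qquad\theta\ge8c_0^{-1}\omega(\tau)\tau^{1-q}.$$

*Proof.* Fix a network, and put $\eta=[d,JX]$ and $P=P_\tau$. On Hilbert-valued functions, $L$ is a nonnegative self-adjoint operator for the weights $\pi$. Hence $I-P\le\tau L$ as quadratic forms. Applying this to $\Phi X$ gives
$$c_0\mathbb E_1\|x-y\|^q\le\mathbb E_1\|\Phi x-\Phi y\|^2\le\tau\sum_{i,j}w_{ij}\|\Phi X_i-\Phi X_j\|^2\le2\tau\eta .$$
Since $B_R$ is convex, $\omega(t)\le(1+t/\tau)\omega(\tau)$. Also $(1+z)^2\le4+4z^q$ for $z\ge0$. So (3.4) and (3.5) with $k=1$ give
$$-[d,FX]\le\omega(\tau)\,\mathbb E_1\Big(1+\frac{\|x-y\|}\tau\Big)^2\le4\omega(\tau)+8c_0^{-1}\omega(\tau)\tau^{1-q}\eta .$$
The result follows from Lemma 1. ∎

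**Corollary 2.** *Let $E$ be a closed subspace of $L_s(\mu)$, $1<s<\infty$, with the usual norm, and let $q=\max\{2,s\}$. Then $E$ has the density property. Suppose moreover that $F:B_R\to E^*$ satisfies $\omega(t)\le t^\alpha$, where $0<\alpha\le1$ and $\alpha<q-1$. Then, for $\theta>0$,*
$$e_\theta(F)\le C\,\theta^{-\alpha/(q-1-\alpha)}, \tag{4.7}$$
*where $C$ depends only on $s$, $R$ and $\alpha$.*

*Proof.* Write $a^{\{t\}}=|a|^t\operatorname{sign}a$. The Cauchy–Schwarz inequality, applied to $\int_b^a|z|^{s/2-1}dz$, gives the familiar Stroock–Varopoulos inequality
$$\big(a^{\{s/2\}}-b^{\{s/2\}}\big)^2\le\frac{s^2}{4(s-1)}(a-b)\big(a^{\{s-1\}}-b^{\{s-1\}}\big).$$
For a unit vector $\hat x$, the functional $J\hat x$ is represented by $\hat x^{\{s-1\}}$. The inverse of the Mazur map $\hat x\mapsto\hat x^{\{s/2\}}\in L_2$ is Hölder of order $2/q$ on the unit sphere [4, Theorem 9.1]. Hence, for unit vectors,
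$$c\|\hat x-\hat y\|^q\le\|\hat x^{\{s/2\}}-\hat y^{\{s/2\}}\|_{L_2}^2\le C\psi(\hat x,\hat y).$$
Now use (2.3), both in $E$ and in $L_2$, together with (2.4). They show that a small multiple of the map $a\hat x\mapsto a\hat x^{\{s/2\}}$ satisfies (4.6).

Theorem 2 and Proposition 5 give the density property. For (4.7), choose $\tau$ so that $\theta=8c_0^{-1}\tau^{\alpha+1-q}$. ∎

**Example 1.** The order in (4.7) is optimal when $E=L_s(\mu)$ has dimension at least two. Take disjointly supported unit vectors $e_1,e_2$ and put
$$Fx=-\tfrac12\langle x,Je_2\rangle^{\{\alpha\}}Je_2 .$$
Then $\omega(t)\le t^\alpha$. For $0<t\le R/2$, let $x_\pm=\frac R2e_1\pm te_2$ if $s>2$, and $x_\pm=\pm te_2$ if $s\le2$. In both cases $\psi(x_+,x_-)\le Ct^q$. Testing monotonicity on this pair gives
$$0\le-2t^{1+\alpha}+4t\,e_\theta(F)+C\theta t^q .$$
Taking $t$ to be a small multiple of $\theta^{-1/(q-1-\alpha)}$, we get $e_\theta(F)\ge c\,\theta^{-\alpha/(q-1-\alpha)}$ for large $\theta$. For $s>2$ and $\alpha=1$, this $F$ is a linear operator of rank one whose bifunction fails B4.

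**Remark 1.** Let $\Omega\subset B_R$, and let $g$ be as in Definition 2. Every solution $x^*$ of QEP$(g,K)$ satisfies $f(x^*,\cdot)\ge-\varepsilon$ on $K(x^*)$. The proximal subproblems for $g$ are uniquely solvable for large regularization parameters [8]. Our construction of $g$ uses compactness and is not an algorithm. We do not claim that it preserves the remaining hypotheses of [13].

## 5. FAILURE OF DENSITY

By Lemma 1, a counterexample requires networks on which $[d,JX]$ tends to zero while $-[d,FX]$ stays bounded below by a positive number. We obtain them by prescribing $J$ on a suitable set.

The first half of the next proof is related to the construction of convex bodies with prescribed tangent hyperplanes in [5]. The second half adapts the version of Asplund averaging due to John and Zizler [10].

**Lemma 2.** *Let the norm of a Banach space $Z$ be $b$-convex and $p$-smooth. Let $(x_i,y_i)$ be a nonempty bounded family in $Z\times Z^*$ such that $\langle x_i,y_i\rangle=1$, $\langle x_i,y_j\rangle\ge0$ and*
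$$1-\langle x_i,y_j\rangle\ge c\big(\|x_i-x_j\|^b+\|y_i-y_j\|^{p'}\big) \tag{5.1}$$
*for all $i,j$. Then $Z$ has an equivalent uniformly convex and $p$-smooth norm in which every $x_i$ is a unit vector and $Jx_i=y_i$.*

*Proof.* Adjoin the pairs $(-x_i,-y_i)$ to the family. After decreasing $c$, inequality (5.1) holds for the enlarged family, and $c\|x_i\|^b\le1/2$. Call an equivalent norm $N$ *adapted* if $N(x_i)\le1$ and $N^*(y_i)\le1$ for all $i$. Since $\langle x_i,y_i\rangle=1$, it suffices to find an adapted norm that is uniformly convex and $p$-smooth.

The function
$$H(z)=\sup_i\big(\langle z,y_i\rangle+c\|z-x_i\|^b\big)$$
is even, convex, coercive and Lipschitz on bounded sets. Moreover $H(0)\le1/2$, and $H(x_i)=1$ by (5.1). So $U=\{H\le1\}$ is the unit ball of an adapted norm $N_1$.

If $z,z'\in U$ have midpoint $m$, then (2.1) gives $H(m)\le1-c_1\|z-z'\|^b$. Since $H$ is Lipschitz on $2U$, we get $(1+c_2\|z-z'\|^b)m\in U$ for a fixed $c_2>0$. Thus $N_1$ is $b$-convex. The same construction in $Z^*$, with exponent $p'$, gives by reflexivity an adapted $p$-smooth norm $N_2$ on $Z$.

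For $k\ge1$, define a norm $\nu_k$ on $Z$ through its dual norm:
$$(\nu_k^*)^{p'}=\Big(1-\frac1k\Big)(N_1^*)^{p'}+\frac1k(N_2^*)^{p'} .$$
Each $\nu_k^*$ lies between $\min\{N_1^*,N_2^*\}$ and $\max\{N_1^*,N_2^*\}$. So the norms $\nu_k$ are adapted and uniformly equivalent. They converge to $N_1$ uniformly on bounded sets. Each $\nu_k^*$ is $p'$-convex, so $\nu_k$ satisfies (2.2) with some constant $C_k$.

Choose $\lambda_k>0$ with $\sum\lambda_k=1$ and $\sum\lambda_kC_k<\infty$, and put $N=(\sum\lambda_k\nu_k^p)^{1/p}$. This norm is adapted, and summing (2.2) shows that it is $p$-smooth.

Finally, fix $\delta>0$ and consider pairs in the unit ball of $N$ at distance at least $\delta$. By Proposition 1, the midpoint convexity gap of $N_1^p$ on these pairs is at least some $\delta'>0$. For one large $k$, the gap of $\nu_k^p$ is then at least $\delta'/2$. So the gap of $N^p$ is at least $\lambda_k\delta'/2$. Hence $N$ is uniformly convex. ∎

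**Theorem 3.** *Let $2\le q<\infty$ and $1<p<2-1/q$. Then $\ell_q$ has an equivalent uniformly convex and $p$-smooth norm without the density property. More precisely, the operator $Fz=-|z|^{q-2}z$, which is Lipschitz on bounded sets, satisfies $e_\infty(F)>0$ on the new unit ball.*

*Proof.* Put $r=q'$. The hypothesis says that $p'>r+1$, so we can choose $\gamma$ with
$$1+\frac1r<\gamma<\min\Big\{2,\frac{p'}r\Big\}.$$
By the binomial series, $1-(1-v)^\gamma=\sum_{m\ge1}c_mv^m$ on $[0,1]$, where $|c_m|\le Cm^{-1-\gamma}$. Put
$$\delta=\frac12\Big(\gamma-1-\frac1r\Big),\qquad\alpha_m=m^{-1-1/q-\delta},\qquad\beta_m=\frac{c_m}{\alpha_m}.$$
Then $|\beta_m|\le Cm^{-2/r-\delta}$, and therefore
$$\sum_m(m\alpha_m)^q<\infty,\qquad\sum_mm|\beta_m|^r<\infty. \tag{5.2}$$

*The norm.* For $n,m\ge1$, let $T_{n,m}=(\{1,\dots,n\}\times\{-1,1\})^m$, with each point given mass $n^{-m}$. Let $Z$ be the $L_q$ space of the disjoint union of all these sets. A diagonal isometry identifies $Z$ with $\ell_q$ and preserves the form of $F$.

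For $\epsilon\in\{-1,1\}^n$, let $\Gamma_\epsilon=\{(i,\epsilon_i):i\le n\}$. Let $\xi_{m,\epsilon}$ be the indicator function of $\Gamma_\epsilon^m\subset T_{n,m}$, a set of measure one. If $\epsilon$ and $\epsilon'$ differ in a proportion $u$ of their coordinates, then
$$\int\xi_{m,\epsilon}\,\xi_{m,\epsilon'}=(1-u)^m,\qquad\int|\xi_{m,\epsilon}-\xi_{m,\epsilon'}|\le2mu .$$
Define $x_\epsilon=\sum_m\alpha_m\xi_{m,\epsilon}\in Z$ and $y_\epsilon=\sum_m\beta_m\xi_{m,\epsilon}\in Z^*$. By (5.2), these vectors are bounded uniformly in $n$, and
$$\langle x_\epsilon,y_{\epsilon'}\rangle=1-u^\gamma,\qquad\|x_\epsilon-x_{\epsilon'}\|^q\le Cu,\qquad\|y_\epsilon-y_{\epsilon'}\|^r\le Cu .$$
Vectors belonging to different $n$ have disjoint supports. Since $p'/r>\gamma$, the whole family satisfies the hypotheses of Lemma 2 with $b=\gamma q$. Let $E$ be $Z$ with the resulting norm, so that $Jx_\epsilon=y_\epsilon$.

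*The networks.* Let $\epsilon^i$ be $\epsilon$ with its $i$th sign reversed, and consider the function $\sum_i(\xi_{m,\epsilon}-\xi_{m,\epsilon^i})$. At a point of $\Gamma_\epsilon^m$ its value is the number of distinct indices occurring there, which is at most $m$. A point outside $\Gamma_\epsilon^m$ lies in at most one of the sets $\Gamma_{\epsilon^i}^m$. So the remaining values are $0$ or $-1$, and $-1$ is taken on a set of measure $n(1-(1-1/n)^m)\le m$. Hence, in the original norm,
$$\Big\|\sum_{i=1}^n(x_\epsilon-x_{\epsilon^i})\Big\|^q\le2\sum_m(m\alpha_m)^q<\infty .$$

Take $V=\{-1,1\}^n$, the uniform $\pi$, and $X_\epsilon=x_\epsilon$. Give weight $\kappa2^{-n}$ to the pairs that differ in one sign, and weight $0$ to all others. Then $d_\epsilon=\kappa\sum_i(x_\epsilon-x_{\epsilon^i})$. For a small $\kappa>0$ independent of $n$, these data form a network in the unit ball of $E$. We have
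$$[d,JX]=\kappa\,n^{1-\gamma},\qquad-[d,FX]=\kappa\sum_m\alpha_m^q\,n\Big(1-\Big(1-\frac1n\Big)^m\Big)\ge\kappa,$$
where the last inequality comes from the term $m=1$.

Letting $n\to\infty$ in Lemma 1 gives $e_\theta(F)\ge\kappa$ for every $\theta$. By Proposition 5, the density property fails. ∎

In finite dimensions, a curve takes the place of the cubes.

**Lemma 3.** *Let $Z=Z^*$ be a finite-dimensional Euclidean space, and let $(x_t,y_t)_{t\in[0,1]}$ satisfy the hypotheses of Lemma 2. Suppose that $t\mapsto x_t$ is nonconstant and of class $C^2$, and that $1-\langle x_t,y_s\rangle\le C|t-s|^3$. Then, for the norm given by Lemma 2, the operator $Fx=-x$ satisfies $e_\infty(F)>0$ on the unit ball.*

*Proof.* Let $G+\theta J$ be monotone, with $G$ within $\varepsilon$ of $F$. Put $z_k=x_{k/n}$ and
$$\mathcal E_n(T)=n\sum_{k=0}^{n-1}\langle z_{k+1}-z_k,Tz_{k+1}-Tz_k\rangle .$$
Then $\mathcal E_n(J)\le C/n$ and $\mathcal E_n(F)\to-\int_0^1|x_t'|^2dt$, where $|\cdot|$ is the Euclidean norm. The first and second differences of $(z_k)$ are $O(1/n)$ and $O(1/n^2)$. So summation by parts gives $|\mathcal E_n(G-F)|\le C\varepsilon$, with $C$ independent of $n$, $\theta$ and $G$. Since $\mathcal E_n(G+\theta J)\ge0$, we conclude that $C\varepsilon\ge\int_0^1|x_t'|^2dt>0$. ∎

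**Example 2.** In $\mathbb R^4$, let
$$x_t=(\cos t,\sin t,\cos2t,\sin2t),\qquad y_t=\tfrac13(4\cos t,4\sin t,-\cos2t,-\sin2t).$$
Then $1-\langle x_t,y_s\rangle=\frac23(1-\cos(t-s))^2$, and Lemma 3 applies with $b=4$ and $p=4/3$. So $\mathbb R^4$ has a uniformly convex, $4/3$-smooth norm without the density property.

The offending bifunction is $f(x,y)=x\cdot x-x\cdot y$, which is the one in Example 1 of [13]. For the Euclidean norm it satisfies B4. For the new norm, the proof of Proposition 5 shows that it is not even a limit, uniformly on bounded sets, of bifunctions satisfying B1–B4.

Our last theorem shows that the exponent in Corollary 1 ii) is optimal among finite-dimensional spaces. To keep the dimension finite we reuse coordinates at widely separated scales, a device taken from Assouad's embedding theorem [1].

**Theorem 4.** *For every $1<p<3/2$ there is a finite-dimensional space with a uniformly convex and $p$-smooth norm that does not have the density property.*

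*Proof.* Put $h=3/p'\in(0,1)$. For $u,s\in[0,1]$ and integers $k,l\ge0$, define
$$\Lambda_{kl}(u,s)=\operatorname{Re}\int_s^u\big(e^{i2^ku}-e^{i2^kv}\big)\,d\big(e^{-i2^lv}\big).$$
Let $\rho_{kl}=2^l/(2^l-2^k)$ for $k\ne l$, and $\rho_{kk}=0$. Direct integration gives
$$\Lambda_{kl}(u,s)=(1-\rho_{kl})\cos\big((2^k-2^l)u\big)-\cos(2^ku-2^ls)+\rho_{kl}\cos\big((2^k-2^l)s\big). \tag{5.3}$$
In particular $|\Lambda_{kl}|\le6$.

Write $\tau=|u-s|$. The integral formula gives $|\partial_s\Lambda_{kl}|\le2^l\min\{2,2^k\tau\}$, and integration by parts gives $|\Lambda_{kl}|\le2^{k+1}\tau$. Together these bounds yield
$$|\Lambda_{kl}(u,s)|\le6\min\{1,2^k\tau\}\min\{1,2^l\tau\}, \tag{5.4}$$
$$|\Lambda_{kl}(u,s)-\Lambda_{kl}(u,s')|\le12\min\{1,2^l|s-s'|\}. \tag{5.5}$$
For an integer $M$ to be chosen, let
$$\Lambda=\sum_{k\equiv l\ (\mathrm{mod}\ M)}2^{-k(1-h)}\,2^{-lh}\,\Lambda_{kl}.$$
The series converges absolutely and uniformly. We need three properties of $\Lambda$.

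*(a) For large $M$, we have $c|u-s|\le\Lambda(u,s)\le C|u-s|$.* For $\tau>0$, choose $k_0\ge0$ with $1/2<2^{k_0}\tau\le1$. Put $\delta=\min\{h,1-h\}$. By (5.4), the term with indices $(k,l)$ has absolute value at most
$$C\tau\,2^{-\delta(|k-k_0|+|l-k_0|)},$$
with $C$ independent of $M$. This gives the upper bound. The diagonal terms equal $2^{-k}(1-\cos(2^k\tau))\ge0$, and the one with $k=k_0$ is at least $\tau/10$. The other terms have $|k-k_0|+|l-k_0|\ge M$. For large $M$ their absolute values sum to at most $\tau/20$, which gives the lower bound. We fix such an $M$.

*(b) We have $|\Lambda(u,s)-\Lambda(u,s')|\le C|s-s'|^h$.* This follows by summing (5.5).

*(c) The functions $\Lambda(\cdot,s)$ lie in one finite-dimensional space of continuous functions.* Indeed, the first terms in (5.3) sum to a function of $u$ alone, and the third terms sum to a function of $s$ alone. The middle terms sum to a linear combination, with coefficients depending on $s$, of the real and imaginary parts of the $M$ functions
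$$\sum_{k\equiv j\ (\mathrm{mod}\ M)}2^{-k(1-h)}e^{i2^ku},\qquad 0\le j<M.$$

Now put
$$D(t,s)=\kappa\int_s^t(t-u)\Lambda(u,s)\,du,$$
where $\kappa>0$ is so small that $D\le1$. By (a), $c|t-s|^3\le D(t,s)\le C|t-s|^3$. Since $\partial_t^2D=\kappa\Lambda$, property (c) shows that the functions $y_s=1-D(\cdot,s)$ span a finite-dimensional subspace $W$ of $C^2[0,1]$.

Let $Z=W^*$, with any Euclidean structure, and let $x_t\in Z$ be evaluation at $t$. Then $\langle x_t,y_s\rangle=1-D(t,s)$, and $t\mapsto x_t$ is a nonconstant $C^2$ curve. By (b), the map $s\mapsto y_s$ is Hölder of order $h$ in the supremum norm, and hence in any norm on $W$. As $hp'=3$, we obtain
$$|x_t-x_s|^3+|y_t-y_s|^{p'}\le C|t-s|^3\le CD(t,s).$$
Thus Lemma 3 applies with $b=3$. By Proposition 5, the resulting space does not have the density property. ∎

**Remark 2.** Two questions are left open. We do not know whether the density property can fail in dimension two or three. Nor do we know whether every superreflexive space has some equivalent uniformly convex and uniformly smooth norm with the density property.
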